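\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\un}{{\boldsymbol 1}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\Jo}{J_\bot}
\newcommand{\W}{\overline W}
\newcommand{\A}{{\mathsf A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\athn}{\la\theta_n\ra}

\title{\LARGE\bf A Short Convergence Proof for Adaptation-Diffusion
Algorithms\\ with Non-Doubly Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

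\begin{abstract}
We consider distributed stochastic approximation in which the agents combine
their estimates through random row-stochastic matrices, which may depend on the
estimates and on the observations. Morral, Bianchi and Fort identified the
almost sure limit points of this algorithm by treating the disagreement between
agents as a controlled Markov chain.

We give a short and self-contained proof of their theorem, under weaker
hypotheses. The agents are weighted by the Perron vector of the current mean
exchange matrix. The weighted average follows a Robbins-Monro recursion with
one martingale term and one summable remainder, so that invariant distributions
and Poisson equations are not needed. The same recursion leads to an elementary
proof of their central limit theorem. This second result needs a continuity
condition which the original proof uses but the original hypotheses do not
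imply; we show that it is false without it.
\end{abstract}

\section{INTRODUCTION}

In distributed stochastic approximation, $N$ agents estimate a common parameter
in $\bR^d$ by alternating private updates and exchanges with their neighbors.
In the \emph{adaptation-diffusion} algorithm, the estimate $\theta_{n,i}$ of
agent $i$ at time $n$ is obtained as follows.

\noindent{\tt [Local step]} From an observation $Y_{n,i}$ and a deterministic
step size $\gamma_n>0$, the agent forms
\begin{equation}\label{eq:local}
\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}\,.
\end{equation}
{\tt [Gossip step]} It then takes the convex combination
\begin{equation}\label{eq:gossip}
\theta_{n,i}=\sum_{j=1}^N w_n(i,j)\,\tilde\theta_{n,j}\,.
\end{equation}
The random matrix $W_n=[w_n(i,j)]$ is non-negative and its rows sum to one. Its
columns need not do so, even in expectation. Morral, Bianchi and
Fort~\cite{mbf} studied this algorithm when the joint law of the observations
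and of the matrix depends on the current estimates. Their main convergence
result \cite[Th.~2]{mbf} says that the agents reach a consensus and locates its
limit points. They complement it with a central limit theorem (CLT)
\cite[Th.~3]{mbf}. Our purpose is to prove these results by elementary means.

{\bf The Markov chain approach}. The proof in~\cite{mbf}, which is the only one
we know of in this generality, follows the arithmetic mean of the estimates.
The drift of this mean contains the rescaled disagreement between the agents,
which does not tend to zero. The disagreement is therefore studied as a
controlled Markov chain. One constructs its invariant distributions, proves
geometric ergodicity using~\cite{bmp}, solves Poisson equations and shows that
the solutions are regular in the parameter. The noise is then split into eight
terms, and the conclusions are drawn from the general theorems of \cite{amp}
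and~\cite{fort}.

{\bf Weighted averages}. The unwanted drift is due to the use of equal weights.
It is exactly zero if the weights are the stationary probabilities of the
current mean exchange matrix. These weights move with the estimates. However, a
change of weights has no effect on a vector whose components agree. Its cost is
thus the product of two small quantities, the change of weights and the
disagreement, and this product is summable.

Weighted averages are a classical tool. They go back to \cite{tba,ky}, and the
Perron vector is central in \cite{cs} for a fixed matrix and in~\cite{sis} for
broadcast gossip, both with constant steps. The average associated with the
current matrix also appears in~\cite{dew}. The case where equal weights suffice
is treated in~\cite{bfh}, with a CLT for doubly stochastic matrices. Mathkar
and Borkar~\cite{mb} obtain a limiting differential equation for a related
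scheme whose weights are modulated by the iterates. Our weights are even
present in~\cite{mbf}, as the matrix $\A_\star$ of the covariance formula, and
passing to them amounts to absorbing the affine Poisson solution of that paper
into the iterate. What we add is the observation that this change of variable,
made at the outset, removes the need for any Markov chain theory.

\smallskip
{\bf Contributions}.
\begin{enumerate}
\item We prove \cite[Th.~2]{mbf} in full, under weaker hypotheses. The only
probabilistic limit theorem used is the convergence of $L^2$-bounded
martingales.
\item We prove the CLT by a one-step estimate on characteristic functions,
without appeal to any other CLT. The higher order contraction hypothesis
of~\cite{mbf} is dropped, and the conditions on the mean field and on the steps
are relaxed.
\item We show that \cite[Th.~3]{mbf} is false under its printed hypotheses. The
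missing condition is the continuity of the noise covariance at the limit point.
It is the only hypothesis that we add, and it concerns the CLT alone.
\end{enumerate}

Section~\ref{sec:opt} states the result for distributed optimization, and
Section~\ref{sec:general} describes the general model. Almost sure (a.s.)
convergence is the subject of Section~\ref{sec:cv}, and the CLT that of
Section~\ref{sec:rate}. Proofs not given in the text are in the appendices. All
statements about~\cite{mbf} refer to the 2014 arXiv text; we have not compared
it with the journal version~\cite{mbf2}.

\smallskip
\emph{Notations:} The vectors $\theta_n,Y_n\in\bR^{dN}$ are obtained by
stacking the $\theta_{n,i}$ and the $Y_{n,i}$, and
$\cF_n:=\sigma(\theta_0,Y_k,W_k:k\le n)$. We write $|\cdot|$ for the Euclidean
norm, $\|\cdot\|$ for the spectral norm and $\un$ for the all-one vector of
$\bR^N$. Set $J:=\un\un^T/N$ and $\Jo:=I-J$. An $N\times N$ matrix $w$ acts on
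$\bR^{dN}$ as $w\otimes I_d$, and we use the same symbol for both. The mean of
the $N$ blocks of $x\in\bR^{dN}$ is $\la x\ra:=\Lambda x$, where
$\Lambda:=N^{-1}\un^T\otimes I_d$. The set of non-negative row-stochastic
matrices is $\mathsf M_1$; any $w\in\mathsf M_1$ satisfies $wJ=J$ and
$\|w\|\le\sqrt N$. An exponent $\lambda\in(0,1]$ is fixed throughout. The
letter $C$ denotes deterministic constants that do not depend on $n$.

\section{Distributed Optimization}\label{sec:opt}

\subsection{Framework}

The motivating example is the minimization of $\sum_if_i$, where agent $i$ only
has access to noisy gradients of $f_i$:
\[
Y_{n,i}=-\nabla f_i(\theta_{n-1,i})+\xi_{n,i}\,.
\]

\begin{assum}\label{h:opt}
\begin{enumerate}
\item Each $f_i:\bR^d\to\bR$ has a locally Lipschitz gradient.
\item Given $\cF_n$, the law of $\xi_{n+1}$ is $\nu_{\theta_n}$, where
$(\nu_\theta)$ is a kernel of centered laws whose second moments are locally
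bounded in $\theta$.
\item The $W_n\in\mathsf M_1$ are identically distributed, $W_{n+1}$ is
independent of $(\cF_n,\xi_{n+1})$, and $\|\bE[W_1^T\Jo W_1]\|<1$.
\end{enumerate}
\end{assum}

The next two conditions are also used in the general model.

\begin{assum}\label{h:step}
$\gamma_{n+1}/\gamma_n\to1$, $\sum_n\gamma_n=\infty$ and
$\sum_n\gamma_n^{1+\lambda}<\infty$.
\end{assum}

\begin{assum}\label{h:stab}
$\sup_n|\theta_n|<\infty$ a.s.
\end{assum}

\subsection{Results}

\begin{theo}\label{th:opt}
Under Assumptions~\ref{h:opt}, \ref{h:step} and~\ref{h:stab}, there is a unique
probability vector $v$ such that $v^T\bE[W_1]=v^T$. Set $V:=\sum_iv_if_i$ and
$\cL:=\{\nabla V=0\}$, and suppose that $V(\cL)$ has empty interior. Then,
a.s., $\Jo\theta_n\to0$ and all the $\theta_{n,i}$ converge to the same
connected component of $\cL$.
\end{theo}

Convergence to a set means that the distance to this set tends to zero.
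Theorem~\ref{th:opt} contains \cite[Th.~1]{mbf}. It is deduced from
Theorem~\ref{th:cv} in Appendix~\ref{app:opt}.

\section{General Setting}\label{sec:general}

From now on the observations need not be gradients, and they may be correlated
with the exchange matrices.

\begin{assum}\label{h:mu}
Given $\cF_n$, the law of $(Y_{n+1},W_{n+1})$ is $\mu_{\theta_n}$, where
$(\mu_\theta)$ is a probability kernel from $\bR^{dN}$ to
$\bR^{dN}\times\mathsf M_1$. The map $\theta\mapsto\int|y|^2d\mu_\theta(y,w)$
is locally bounded.
\end{assum}

\begin{assum}\label{h:contr}
For each compact $\cK\subset\bR^{dN}$ there is $\rho_\cK\in(0,1)$ such that,
for $\theta\in\cK$ and $x\in\bR^{dN}$,
\[
\int|\Jo wx|^2\,d\mu_\theta(y,w)\le\rho_\cK|x|^2 .
\]
\end{assum}

Set $\W_\theta:=\int w\,d\mu_\theta(y,w)$ and
$z_\theta:=\int wy\,d\mu_\theta(y,w)$.

\begin{assum}\label{h:reg}
For each compact $\cK\subset\bR^{dN}$ there is $C$ such that, for
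$\theta,\theta'\in\cK$,
\[
\|\W_\theta-\W_{\theta'}\|\le C|\theta-\theta'|^\lambda,\qquad
|z_\theta-z_{J\theta}|\le C|\Jo\theta|^\lambda .
\]
\end{assum}

These conditions follow from Assumptions~5, 6 and~7 of~\cite{mbf}. One takes
$A=0$ in the second of those, $\lambda=\lambda_\mu$ in the third, and
$\theta'=J\theta$ in \cite[Eq.~(15)]{mbf}.

\section{Convergence Analysis}\label{sec:cv}

Assumptions~\ref{h:mu}, \ref{h:contr} and~\ref{h:reg} are in force in this
section and the next. The algorithm (\ref{eq:local})-(\ref{eq:gossip}) reads
$\theta_{n+1}=W_{n+1}(\theta_n+\gamma_{n+1}Y_{n+1})$. Define the rescaled
disagreement $\phi_n:=\gamma_{n+1}^{-1}\Jo\theta_n$. Since $W_{n+1}J=J$,
\begin{align}
\theta_{n+1}-\theta_n&=\gamma_{n+1}\big(W_{n+1}(\phi_n+Y_{n+1})-\phi_n\big),
\label{eq:incr}\\
\phi_{n+1}&=\frac{\gamma_{n+1}}{\gamma_{n+2}}\,\Jo W_{n+1}(\phi_n+Y_{n+1}).
\label{eq:phi}
\end{align}
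A \emph{localization} is a closed ball $\cK\subset\bR^{dN}$ centered at the
origin, together with a non-increasing adapted sequence $\chi_n\in\{0,1\}$ such
that $\theta_n\in\cK$ whenever $\chi_n=1$. Given a localization, set
$\chi_\infty:=\lim_n\chi_n$ and
\[
S_n:=\chi_n\,(1+|\phi_n|+|Y_{n+1}|).
\]
This one variable controls all the errors. By~(\ref{eq:incr}), on
$\{\chi_n=1\}$,
\begin{equation}\label{eq:small}
|\Jo\theta_n|+|\theta_{n+1}-\theta_n|+|\Jo\theta_{n+1}|\le C\gamma_{n+1}S_n .
\end{equation}

\subsection{Disagreement Vector}

\begin{lemma}\label{lem:S}
Suppose that $\gamma_{n+1}/\gamma_n\to1$. Let $p\ge2$ satisfy
$N^{(p-2)/2}\rho_\cK<1$ and $\sup_{\theta\in\cK}\int|y|^pd\mu_\theta<\infty$.
Then $\sup_n\bE S_n^p<\infty$. In particular, this holds for $p=2$.
\end{lemma}

The case $p=2$ is the estimate of \cite[Lemma~3]{mbf} and \cite[Th.~4]{bfh}. A
proof is given in Appendix~\ref{app:S}.

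\subsection{Weighted Average Vector}

By Jensen's inequality, $\|\Jo\W_\theta\|\le\sqrt{\rho_\cK}<1$ on $\cK$. Hence
$I-\W_\theta\Jo$ has the inverse $I+\W_\theta(I-\Jo\W_\theta)^{-1}\Jo$. Define
\begin{equation}\label{eq:A}
\A_\theta:=\Lambda(I-\W_\theta\Jo)^{-1},\qquad
h(\vartheta):=\A_{\un\otimes\vartheta}\,z_{\un\otimes\vartheta}\,.
\end{equation}
The formula for the inverse shows that $h:\bR^d\to\bR^d$ is the mean field of
\cite[Eq.~(16)]{mbf}.

\begin{lemma}\label{lem:A}
The stochastic matrix $\W_\theta$ has a unique stationary probability vector
$v_\theta$, and $\A_\theta=v_\theta^T\otimes I_d$. Consequently,
\begin{equation}\label{eq:perron}
\A_\theta\W_\theta=\A_\theta,\qquad \A_\theta J=\Lambda .
\end{equation}
The map $\theta\mapsto\A_\theta$ is $\lambda$-H\"older on compact sets.
\end{lemma}
\begin{proof}
Every stochastic matrix has a stationary probability vector. Any such vector
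$v$ for $\W_\theta$ satisfies $v^T(I-\W_\theta\Jo)=v^TJ=\un^T/N$, so that
$v^T\otimes I_d=\A_\theta$. The last claim follows from Assumption~\ref{h:reg},
because inversion is Lipschitz on compact sets of invertible matrices.
\end{proof}

The whole analysis rests on the dynamics of
\[
u_n:=\A_{\theta_n}\theta_n .
\]

\begin{prop}\label{prop:key}
We have
\begin{equation}\label{eq:RM}
u_{n+1}=u_n+\gamma_{n+1}\big(h(\athn)+e_{n+1}+r_{n+1}\big),
\end{equation}
where
\[
e_{n+1}:=\A_{\theta_n}\big(W_{n+1}(\phi_n+Y_{n+1})
-\W_{\theta_n}\phi_n-z_{\theta_n}\big)
\]
is centered given $\cF_n$ and, for any localization,
\begin{gather}
\chi_n|e_{n+1}|\le CS_n,\qquad
\chi_{n+1}|r_{n+1}|\le C\gamma_{n+1}^\lambda S_n^2,\label{eq:er}\\
\chi_n|u_n-\athn|\le C\gamma_{n+1}S_n .\label{eq:close}
\end{gather}
\end{prop}
\begin{proof}
Since $\A_\theta J$ does not depend on $\theta$,
\[
u_{n+1}-u_n=\A_{\theta_n}(\theta_{n+1}-\theta_n)
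+(\A_{\theta_{n+1}}-\A_{\theta_n})\Jo\theta_{n+1}.
\]
By~(\ref{eq:incr}) and $\A_\theta=\A_\theta\W_\theta$, the first term on the
right equals $\gamma_{n+1}(e_{n+1}+\A_{\theta_n}z_{\theta_n})$. As
$h(\athn)=\A_{J\theta_n}z_{J\theta_n}$, we obtain~(\ref{eq:RM}) with
\begin{align*}
r_{n+1}:={}&\gamma_{n+1}^{-1}(\A_{\theta_{n+1}}-\A_{\theta_n})\Jo\theta_{n+1}\\
&+\A_{\theta_n}z_{\theta_n}-\A_{J\theta_n}z_{J\theta_n}.
\end{align*}
On $\{\chi_{n+1}=1\}$, the points $\theta_n$, $J\theta_n$ and $\theta_{n+1}$
lie in $\cK$, where $\A_\theta$ and $z_\theta$ are bounded. By
Lemma~\ref{lem:A}, Assumption~\ref{h:reg} and~(\ref{eq:small}), the two lines
are then at most $C(\gamma_{n+1}S_n)^\lambda S_n$ and
$C(\gamma_{n+1}S_n)^\lambda$ in norm. As $S_n\ge1$ on this event, the bound on
$r_{n+1}$ follows. The bound on $e_{n+1}$ is read from its definition. Finally,
$u_n-\athn=\A_{\theta_n}\Jo\theta_n$ gives~(\ref{eq:close}).
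\end{proof}

\subsection{Main Convergence Result}

\begin{assum}\label{h:lyap}
The function $h$ is continuous. There is a $C^1$ function $V:\bR^d\to\bR$ such
that $\nabla V^Th\le0$ and such that $V(\cL)$ has empty interior, where
$\cL:=\{\nabla V^Th=0\}$.
\end{assum}

The following deterministic fact is of a standard type (compare~\cite{amp}). It
is proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:det}
Let Assumptions~\ref{h:step} and~\ref{h:lyap} hold. Any bounded sequence such
that $x_{n+1}=x_n+\gamma_{n+1}(h(x_n)+o(1))$ converges to a connected component
of $\cL$.
\end{lemma}

\begin{theo}\label{th:cv}
Under Assumptions~\ref{h:step} to~\ref{h:lyap}, almost surely:
\begin{enumerate}
\item $\Jo\theta_n\to0$;
\item $\athn$, and hence every $\theta_{n,i}$, converges to a connected
component of $\cL$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $\cK$ be a centered ball of integer radius, and let $\chi_n$ be the
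indicator of $\{\theta_0,\dots,\theta_n\in\cK\}$. By Assumption~\ref{h:stab},
it suffices to argue on $\{\chi_\infty=1\}$.

By Lemma~\ref{lem:S}, the series $\sum_n\gamma_{n+1}^{1+\lambda}S_n^2$ has
finite expectation, and the martingale $\sum_n\gamma_{n+1}\chi_ne_{n+1}$ is
bounded in $L^2$. Both therefore converge a.s. In particular
$\gamma_{n+1}S_n\to0$, so that $\Jo\theta_n\to0$ and $u_n-\athn\to0$.
By~(\ref{eq:er}), the series $\sum_k\gamma_k(e_k+r_k)$ converges. Set
\[
x_n:=u_n+\sum_{k>n}\gamma_k(e_k+r_k).
\]
Then $x_n-\athn\to0$, and $x_{n+1}=x_n+\gamma_{n+1}h(\athn)$ by~(\ref{eq:RM}).
Since $h$ is uniformly continuous on bounded sets, Lemma~\ref{lem:det} applies
to $(x_n)$.
\end{proof}

The hypotheses of \cite[Th.~2]{mbf} imply those of Theorem~\ref{th:cv}, with
our $\lambda$ equal to the exponent $\lambda_\mu$ of that paper. We have not
used its conditions $\lambda_\mu>1/2$ and
$\sum_n|\gamma_n-\gamma_{n-1}|<\infty$, nor its conditions on the sign and on
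the level sets of $V$.

\section{Convergence Rate}\label{sec:rate}

\subsection{Main Result}

Fix $\theta_\star\in\bR^d$ such that the event
$\Omega_\star:=\{\theta_n\to\un\otimes\theta_\star\}$ has positive probability.
For objects indexed by $\theta$, the subscript $\star$ stands for
$\theta=\un\otimes\theta_\star$.

\begin{assum}\label{h:clt}
\begin{enumerate}
\item $h(\theta_\star)=0$, $h$ is differentiable at $\theta_\star$, and the
largest real part $-L$ of the eigenvalues of $\nabla h(\theta_\star)$ is
negative.
\item For some $\tau>0$, $\theta\mapsto\int|y|^{2+\tau}d\mu_\theta$ is locally
bounded.
\item Assumption~\ref{h:reg} holds with $\lambda>1/2$.
\item $\gamma_n\sim\gamma_\star n^{-a}$ with $a\in(0,1]$ and $\gamma_\star>0$.
If $a=1$, then $\gamma_\star>1/(2L)$.
\end{enumerate}
\end{assum}

These conditions follow from Assumptions~7, 9, 10 and~13 of~\cite{mbf}. Let
$\cQ$ be the finite-dimensional space of real polynomials of degree at most two
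on $\bR^{dN}$. For $q\in\cQ$, set
\begin{align*}
P_\theta q(x)&:=\int q\big(\Jo w(x+y)\big)\,d\mu_\theta(y,w),\\
\Xi_\theta(x)&:=\operatorname{Cov}_{\mu_\theta}\big(\A_\theta w(x+y)\big).
\end{align*}
Both $P_\theta q$ and the entries of $\Xi_\theta$ belong to $\cQ$. The
covariance of $e_{n+1}$ given $\cF_n$ is $\Xi_{\theta_n}(\phi_n)$.

\begin{assum}\label{h:cont}
For all $x\in\bR^{dN}$ and $q\in\cQ$, the following maps are continuous at
$\un\otimes\theta_\star$:
\begin{enumerate}
\item $\theta\mapsto P_\theta q(x)$;
\item $\theta\mapsto\Xi_\theta(x)$.
\end{enumerate}
\end{assum}

Both items hold if, for each $x$, the first two moments of $w(x+y)$ under
$\mu_\theta$ are continuous at $\un\otimes\theta_\star$. Item~1) follows from
Assumptions~7 and~12 of~\cite{mbf}. Item~2) is discussed in
Section~\ref{sec:counter}.

\begin{lemma}\label{lem:quad}
For each $q\in\cQ$, the sequence $P_\star^jq$ converges in $\cQ$, as
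$j\to\infty$, to a constant $\pi(q)$.
\end{lemma}

The proof is in Appendix~\ref{app:quad}. Applying $\pi$ entrywise, define
\[
U_\star:=\pi(\Xi_\star).
\]
This matrix is positive semidefinite, because $P_\star$ preserves non-negative
polynomials. Appendix~\ref{app:quad} also computes it and identifies it with
the matrix of~\cite{mbf}.

Set $\kappa:=0$ if $a<1$ and $\kappa:=1/(2\gamma_\star)$ if $a=1$. The
eigenvalues of $H:=\nabla h(\theta_\star)+\kappa I$ have negative real parts.
Hence the Lyapunov equation
\begin{equation}\label{eq:lyap}
H\Sigma+\Sigma H^T=-U_\star
\end{equation}
has the unique solution $\Sigma=\int_0^\infty e^{sH}U_\star e^{sH^T}ds$, which
is positive definite whenever $U_\star$ is. Equation~(\ref{eq:lyap}) is that of
\cite[Th.~3]{mbf}, divided by $2\gamma_\star$ when $a=1$.

\begin{theo}\label{th:clt}
Let Assumptions~\ref{h:mu}, \ref{h:contr}, \ref{h:reg} and~\ref{h:clt} hold.
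Under $\bP(\cdot\,|\,\Omega_\star)$, the sequence
$\gamma_n^{-1/2}(\athn-\theta_\star)$ is tight. If Assumption~\ref{h:cont} also
holds, it converges in distribution to $\mathcal N(0,\Sigma)$.
\end{theo}

The proof is in Appendix~\ref{app:clt}.

\subsection{The Doubly Stochastic Case}

If $\mu_\star$-almost every $w$ is doubly stochastic, then $\A_\star=\Lambda$
by Lemma~\ref{lem:A}, and $\A_\star w(x+y)=\la x\ra+\la y\ra$. Thus $\Xi_\star$
is constant, and we recover \cite[Cor.~1]{mbf}.

\begin{coro}
In this case, $U_\star$ is the covariance of $\la y\ra$ under $\mu_\star$.
\end{coro}

\subsection{Continuity of the Covariance Cannot Be Omitted}\label{sec:counter}

The proof in \cite[App.~E-D]{mbf} uses H\"older continuity in $\theta$ of the
conditional covariance of the noise, and derives it from Assumption~12-2) of
that paper. As printed, that assumption only constrains $\Jo w(x+y)$. It says
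nothing about the noise along the consensus space.

Here is a counterexample. Take $d=1$, $W_n=J$, $\gamma_n=1/n$, $\theta_0=\un$
and
\[
Y_{n+1}=\big(-\athn+s(\athn)\,\xi_{n+1}\big)\un ,
\]
where the $\xi_n$ are independent standard Gaussian variables, $s(0)=1$, and
$s=2$ elsewhere. Then $\Jo w=0$, $z_\theta=-\la\theta\ra\un$ and
$h(\vartheta)=-\vartheta$. All the hypotheses of \cite[Th.~3]{mbf} hold with
$\theta_\star=0$, and they give $U_\star=\Sigma=1$. By induction, however,
$\athn=2(\xi_1+\dots+\xi_n)/n\neq0$ a.s. for $n\ge1$. Hence $\theta_n\to0$
a.s., and $\sqrt n\athn$ has law $\mathcal N(0,4)$ for every $n\ge1$.

\section{Concluding Remarks}

\begin{enumerate}
\item {\bf The limit points only involve the Perron vector.} By~(\ref{eq:A}),
the mean field is the average of the blocks of $z_\theta$ with the weights
$v_\theta$, even when the protocol depends on the estimates. To prove
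convergence, a second moment bound is all that one needs to know about the
disagreement.
\item {\bf The fluctuations only involve two moments of the disagreement.} It
enters the CLT through the quadratic polynomial $\Xi_\star$. This is why linear
algebra in $\cQ$ can replace the ergodic theory of the chain.
\item {\bf One contraction condition is enough.} Stochastic matrices are
bounded, so contraction in $L^2$ implies contraction in $L^p$ for some $p>2$.
This makes Assumption~11 of~\cite{mbf} unnecessary.
\end{enumerate}

\appendices

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Let $g(\theta)\in\bR^{dN}$ have blocks $-\nabla f_i(\theta_i)$.
Assumption~\ref{h:mu} holds with $\mu_\theta$ the product of the translate of
$\nu_\theta$ by $g(\theta)$ and of the law of $W_1$. Assumption~\ref{h:contr}
holds because $\bE|\Jo W_1x|^2=x^T\bE[W_1^T\Jo W_1]x$. We have
$\W_\theta=\bE[W_1]$ and $z_\theta=\bE[W_1]g(\theta)$, which gives
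Assumption~\ref{h:reg}. By Lemma~\ref{lem:A}, $v$ is unique and
$h(\vartheta)=(v^T\otimes I_d)g(\un\otimes\vartheta)=-\nabla V(\vartheta)$.
Thus Assumption~\ref{h:lyap} holds, and Theorem~\ref{th:cv} applies.

\section{Proof of Lemma~\ref{lem:S}}\label{app:S}

Define $\beta<1$ by $\beta^p=N^{(p-2)/2}\rho_\cK$. Since
$|\Jo wx|\le\sqrt N|x|$, Assumption~\ref{h:contr} gives
$\int|\Jo wx|^pd\mu_\theta\le\beta^p|x|^p$ for $\theta\in\cK$. Also
$\|\chi_nY_{n+1}\|_{L^p}\le C$. By~(\ref{eq:phi}), Minkowski's inequality and
$\chi_{n+1}\le\chi_n$,
\[
\|\chi_{n+1}\phi_{n+1}\|_{L^p}\le\frac{\gamma_{n+1}}{\gamma_{n+2}}
\big(\beta\|\chi_n\phi_n\|_{L^p}+C\big).
\]
The ratio of the steps tends to one and $\chi_0\phi_0$ is bounded. Hence
$\sup_n\|\chi_n\phi_n\|_{L^p}<\infty$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Set $\psi:=\nabla V^Th\le0$. We have $|x_{n+1}-x_n|\le C\gamma_{n+1}\to0$.
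Since $\nabla V$ is uniformly continuous on balls,
\begin{equation}\label{eq:descent}
V(x_{n+1})-V(x_n)=\gamma_{n+1}\big(\psi(x_n)+o(1)\big).
\end{equation}

\emph{The sequence $V(x_n)$ converges.} Otherwise, choose $\ell\notin V(\cL)$
strictly between its lower and upper limits. Then
$V(x_n)\le\ell<V(x_{n+1})$ for infinitely many $n$. A cluster point $x$ of
$x_n$ along these indices satisfies $V(x)=\ell$ and, by~(\ref{eq:descent}),
$\psi(x)\ge0$. So $x\in\cL$, contrary to the choice of $\ell$.

\emph{Every cluster point $x$ lies in $\cL$.} Otherwise, $\psi\le-2\eta<0$ on a
ball of center $x$ and radius $2\delta$. For large $n$ such that $x_n$ is in
this ball,
\[
V(x_n)-V(x_{n+1})\ge\eta\gamma_{n+1}\ge(\eta/C)\,|x_{n+1}-x_n| .
\]
Since $\sum_n\gamma_n=\infty$, each late visit within distance $\delta$ of $x$
is followed by an exit from the ball. Between the visit and the exit, $V$ drops
by at least $\eta\delta/C$. This contradicts the convergence of $V(x_n)$.

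\emph{The cluster set is connected.} Otherwise, it is the union of two
non-empty compact sets at some distance $2\delta>0$. The sequence goes from one
to the other infinitely often, with steps tending to zero. It then has a
cluster point at distance exactly $\delta$ from the first set, which is
impossible.

A bounded sequence converges to its cluster set, so the lemma follows.

\section{Proof of Lemma~\ref{lem:quad} and Expression of $U_\star$}
\label{app:quad}

Write $G:=\Jo w$, and let $\rho$ be the constant of Assumption~\ref{h:contr}
at $\un\otimes\theta_\star$. If $q(x)=x^TBx+b^Tx+c$, the coefficients of
$P_\star q$ are
\begin{gather*}
B'=\int G^TBG\,d\mu_\star,\qquad b'=(\Jo\W_\star)^Tb+O(\|B\|),\\
c'=c+O(\|B\|+|b|).
\end{gather*}
The Cauchy-Schwarz inequality gives $\|B'\|\le\rho\|B\|$, and we know that
$\|\Jo\W_\star\|\le\sqrt\rho$. Under iteration, $B$ and then $b$ tend to zero
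geometrically, so that $c$ converges. This proves Lemma~\ref{lem:quad}.

The functional $\pi$ is linear, with $\pi(1)=1$ and $\pi(P_\star q)=\pi(q)$.
Therefore $m:=\pi(x)$ and $M:=\pi(xx^T)$ satisfy
\begin{align*}
m&=\Jo(\W_\star m+z_\star),\\
M&=\int G\,(M+my^T+ym^T+yy^T)\,G^T d\mu_\star .
\end{align*}
These equations determine $m$ and $M$, since $M\mapsto\int GMG^Td\mu_\star$ is
the adjoint of the contraction $B\mapsto B'$. With $R:=w-\W_\star$ and
$\upsilon:=wy-z_\star$, we get
\begin{multline*}
U_\star=\A_\star\Big(\int\big(RMR^T+Rm\upsilon^T\\
+\upsilon m^TR^T+\upsilon\upsilon^T\big)\,d\mu_\star\Big)\A_\star^T .
\end{multline*}
After vectorization, these are the formulas of \cite[Sec.~V-A]{mbf} for
$m_\star^{(1)}$, $m_\star^{(2)}$ and $U_\star$. In that paper a cross term
$E+E^T$ is written $2E$, so its matrices are to be understood as their
symmetric parts.

\section{Proof of Theorem~\ref{th:clt}}\label{app:clt}

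We linearize~(\ref{eq:RM}) and follow the characteristic function from one step
to the next, a classical method in stochastic approximation
(see~\cite{fabian}). The conditional covariance $\Xi_{\theta_n}(\phi_n)$ need
not converge. It can still be replaced by $U_\star$, because the normalized
error moves slowly whereas $\phi_n$ forgets its past quickly.

\subsection{Localization and linearization}

Fix $\varepsilon\in(0,\bP(\Omega_\star))$. By Egorov's theorem, there are
finite deterministic numbers $\delta_n\to0$ such that the indicators $\chi_n$
of the events
\[
\{|\theta_k-\un\otimes\theta_\star|\le\delta_k\text{ for all }k\le n\}
\]
satisfy $\bE\chi_\infty\ge\bP(\Omega_\star)-\varepsilon$. Note that
$\{\chi_\infty=1\}\subset\Omega_\star$. With a large enough ball $\cK$, this is
a localization. By Lemma~\ref{lem:S}, $\sup_n\bE S_n^p<\infty$ for some
$p\in(2,3]$.

Below, $n$ is large, $\gamma$ stands for $\gamma_{n+1}$, and every $o(\cdot)$
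is deterministic. Set $g_n:=\gamma_\star n^{-a}$ and
\[
X_n:=\frac{u_n-\theta_\star}{\sqrt{g_n}},\quad
\sigma_n:=\frac{\gamma}{\sqrt{g_{n+1}}},\quad \Gamma_n:=I+\gamma H .
\]
Then $\sigma_n^2\sim\gamma$ and
$\sqrt{g_n/g_{n+1}}=1+\kappa\gamma+o(\gamma)$. By~(\ref{eq:close}),
$\chi_n|u_n-\athn|/\sqrt{g_n}\to0$ in $L^2$. As $\varepsilon$ is arbitrary and
$g_n\sim\gamma_n$, it suffices to prove the theorem for $X_n$.

On $\{\chi_n=1\}$, differentiability at $\theta_\star$ and~(\ref{eq:close})
give
\[
|h(\athn)-\nabla h(\theta_\star)(u_n-\theta_\star)|
\le o(1)|u_n-\theta_\star|+C\gamma S_n .
\]
Since $\lambda>1/2$, we have $\sigma_n\gamma^\lambda=o(\gamma)$.
Proposition~\ref{prop:key} therefore yields
\begin{equation}\label{eq:X}
\begin{gathered}
X_{n+1}=\Gamma_nX_n+\sigma_ne_{n+1}+\zeta_{n+1},\\
\chi_{n+1}|\zeta_{n+1}|\le o(\gamma)\,(\chi_n|X_n|+S_n^2).
\end{gathered}
\end{equation}

\subsection{Tightness}

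Let $D$ be the positive definite solution of $DH+H^TD=-I$, and set
$|x|_D^2:=x^TDx$. Expanding the square shows that, for some $c>0$,
\begin{equation}\label{eq:Gamma}
|\Gamma_nx|_D^2\le(1-2c\gamma)\,|x|_D^2 .
\end{equation}
The function $\Psi(x):=(1+|x|_D^2)^{1/2}$ has bounded first and second
derivatives. By~(\ref{eq:Gamma}) and the concavity of the square root,
$\Psi(\Gamma_nx)\le(1-c\gamma)\Psi(x)+c\gamma$. In $\Psi(X_{n+1})$, remove
$\zeta_{n+1}$ by the Lipschitz property, bound $\chi_{n+1}$ by $\chi_n$, and
expand to second order in the centered term $\sigma_ne_{n+1}$. This gives
\begin{multline*}
\bE[\chi_{n+1}\Psi(X_{n+1})]\\
\le(1-c\gamma+o(\gamma))\,\bE[\chi_n\Psi(X_n)]+C\gamma .
\end{multline*}
Each $\chi_nX_n$ is bounded, so induction gives
$\sup_n\bE[\chi_n|X_n|]<\infty$. As $\varepsilon$ is arbitrary, the tightness
claim is proved. Moreover, by~(\ref{eq:X}),
\begin{equation}\label{eq:slow}
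\begin{gathered}
\bE[\chi_{n+1}|\zeta_{n+1}|]=o(\gamma),\\
\bE[\chi_{n+1}|X_{n+1}-X_n|]\to0 .
\end{gathered}
\end{equation}

\subsection{Averaging of the covariance}

From now on, Assumption~\ref{h:cont} holds. Pointwise convergence in $\cQ$ is
convergence of the coefficients. Hence, for each $q\in\cQ$, on $\{\chi_n=1\}$,
\begin{equation}\label{eq:freeze}
\begin{gathered}
|P_{\theta_n}q(\phi_n)-P_\star q(\phi_n)|\le o(1)S_n^2,\\
\|\Xi_{\theta_n}(\phi_n)-\Xi_\star(\phi_n)\|\le o(1)S_n^2 .
\end{gathered}
\end{equation}
Set $Z_n(t):=\chi_n\exp(\mathrm i\,t^TX_n)$ and
$\Delta_n:=\bE[\chi_n-\chi_{n+1}]$, so that $\sum_n\Delta_n\le1$. All estimates
below are uniform for $t$ in a bounded subset of $\bR^d$. We claim that, for
$q\in\cQ$,
\begin{equation}\label{eq:avg}
\bE[Z_n(t)\,q(\phi_n)]=\pi(q)\,\bE Z_n(t)+o(1).
\end{equation}

By~(\ref{eq:slow}) and $\Delta_n\to0$, the difference $Z_{n+1}(t)-Z_n(t)$ tends
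to zero in $L^1$. It is bounded by $2\chi_n$, so it tends to zero in every
$L^s$ with $s<\infty$. By~(\ref{eq:phi}), $\chi_n|q(\phi_{n+1})|\le CS_n^2$,
which is bounded in $L^{p/2}$. H\"older's inequality thus gives the first
equality in
\begin{align*}
\bE[Z_{n+1}(t)q(\phi_{n+1})]&=\bE[Z_n(t)q(\phi_{n+1})]+o(1)\\
&=\bE[Z_n(t)P_\star q(\phi_n)]+o(1).
\end{align*}
For the second, replace the ratio of the steps in~(\ref{eq:phi}) by one, which
costs $o(1)S_n^2$; then condition on $\cF_n$ and use~(\ref{eq:freeze}).

Apply this relation $j$ times, starting from the polynomial $q-\pi(q)$. The
upper limit of the error in~(\ref{eq:avg}) is then at most
$C\|P_\star^jq-\pi(q)\|_\cQ$, where $\|\cdot\|_\cQ$ is a fixed norm on $\cQ$
and $C$ does not depend on $j$. Lemma~\ref{lem:quad} now
proves~(\ref{eq:avg}).

\subsection{The characteristic function}

Write $t':=\Gamma_n^Tt$. By~(\ref{eq:X}) and~(\ref{eq:slow}),
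\[
\bE Z_{n+1}(t)=\bE\big[Z_n(t')\,e^{\mathrm i\sigma_nt^Te_{n+1}}\big]
+O(\Delta_n)+o(\gamma)|t| .
\]
Use $|e^{\mathrm is}-1-\mathrm is+s^2/2|\le|s|^p$ and condition on $\cF_n$.
Since $\sigma_n^p=o(\gamma)$, the expectation on the right equals
\[
\bE\big[Z_n(t')\big(1-\tfrac12\sigma_n^2\,t^T\Xi_{\theta_n}(\phi_n)t\big)\big]
+o(\gamma)|t| .
\]
By~(\ref{eq:freeze}) and~(\ref{eq:avg}), this is
\[
\big(1-\tfrac12\gamma\,t^TU_\star t\big)\,\bE Z_n(t')+o(\gamma)|t| .
\]
On the other hand, (\ref{eq:lyap}) gives
\[
t'^T\Sigma t'=t^T\Sigma t-\gamma\,t^TU_\star t+O(\gamma^2)|t|^2 .
\]
Hence $F_n(t):=\exp(t^T\Sigma t/2)\,\bE Z_n(t)$ satisfies
\begin{equation}\label{eq:onestep}
|F_{n+1}(t)-F_n(\Gamma_n^Tt)|\le C\Delta_n+\eta_n\gamma_{n+1}|t|
\end{equation}
for $t$ in any given bounded set, with $\eta_n\to0$.

It remains to sum these inequalities. Fix $t$ and large integers $n_0<n$. Set
$t_n:=t$ and $t_k:=\Gamma_k^Tt_{k+1}$ for $n_0\le k<n$. Let $|\cdot|_*$ be the
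dual norm of $|\cdot|_D$. By~(\ref{eq:Gamma}),
$|t_k|_*\le(1-c\gamma_{k+1})|t_{k+1}|_*$. So $|t_k|_*\le|t|_*$ and, by
telescoping,
\[
\sum_{k=n_0}^{n-1}c\gamma_{k+1}|t_{k+1}|_*\le|t|_* .
\]
Summing~(\ref{eq:onestep}) along the $t_k$ gives
\[
|F_n(t)-F_{n_0}(t_{n_0})|\le C\sum_{k\ge n_0}\Delta_k+C\sup_{k\ge n_0}\eta_k ,
\]
with $C$ independent of $n_0$ and $n$. Let $n\to\infty$. Since
$\sum_k\gamma_k=\infty$, we have $t_{n_0}\to0$, and so
$F_{n_0}(t_{n_0})\to\bE\chi_{n_0}$. Letting $n_0\to\infty$ next, we obtain
$F_n(t)\to\bE\chi_\infty$. As $\chi_n\to\chi_\infty$ in $L^1$, this means that
\[
\bE\big[\chi_\infty e^{\mathrm it^TX_n}\big]\to
e^{-t^T\Sigma t/2}\,\bE\chi_\infty .
\]
The variable $\chi_\infty$ differs from the indicator of $\Omega_\star$ with
probability at most $\varepsilon$, and $X_n$ does not depend on $\varepsilon$.
Therefore $\bE[e^{\mathrm it^TX_n}\,|\,\Omega_\star]\to e^{-t^T\Sigma t/2}$ for
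every $t$. L\'evy's continuity theorem completes the proof.

\end{document}
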